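# Tight SETH Lower Bounds for Project Investment and Knapsack in Terms of the Number of Break Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graphical algorithm of Gafarov, Dolgui, Lazarev and Werner solves the project investment problem in $O(KB)$ time, where $K$ is the total number of linear pieces of the profit functions and $B$ is the largest number of pieces of a Bellman function. We prove that, under the Strong Exponential Time Hypothesis (SETH), no algorithm improves this bound by a polynomial factor. For fixed $\gamma\ge1$ and $\delta>0$, the optimal value of instances with $B\le K^\gamma$ cannot be found in $O(K^{1+\gamma-\delta})$ time, even for the 0-1 knapsack problem with polynomially bounded integers. Hence the Nemhauser–Ullmann algorithm is optimal in the same sense. For $0<\gamma\le1$, the same lower bound holds for constructing the last Bellman function, even with two projects.

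## 1 Introduction

An instance of the project investment problem consists of an integer budget $A$ and $n$ projects. Project $j$ has a non-decreasing profit function $f_j$ on $[0,A]$ with $k_j$ linear pieces. One looks for integers $x_j\ge0$ with $\sum x_j\le A$ that maximize $\sum f_j(x_j)$. The *Bellman functions* of the instance are

$$F_j(t)=\max\Big\{\sum_{h=1}^j f_h(x_h)\ :\ \sum_{h=1}^j x_h\le t,\ x_h\in\mathbb Z_{\ge0}\Big\},\qquad t=0,1,\dots,A. \tag{1}$$

Let $K=\sum k_j$, and let $B$ be the largest number of linear pieces of one of the functions $F_1,\dots,F_n$. The graphical algorithm (GrA) of Gafarov, Dolgui, Lazarev and Werner [1] constructs these functions one after another, written in the variable $A-t$, and handles only their break points. Theorem 1 of [1] gives the running time $O(K\min\{A,B\})$. We ask whether the product $KB$ can be improved.

An important special case is the 0-1 knapsack problem:

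$$\text{maximize }\sum_{j=1}^n p_jy_j\quad\text{s.t.}\quad\sum_{j=1}^n w_jy_j\le A,\qquad y_j\in\{0,1\}. \tag{2}$$

Here $f_j$ jumps from $0$ to $p_j$ at $w_j$, so $K=2n$. The function $F_j$ has one step for each Pareto point (non-dominated pair of weight and profit) of the first $j$ items with weight at most $A$. For this case, the bound $O(nB)$ goes back to Nemhauser and Ullmann [2]; see also [3].

There are reasons to hope for a faster method. For Subset Sum, where $p_j=w_j$, Bringmann, Fischer and Nakos [4] replaced $O(nB)$ by randomized time $\tilde O(\sqrt n\,B)$. The known quadratic lower bounds for (2) [5, 6], and for one stage with step functions [7], assume that $(\min,+)$-convolution needs quadratic time. Alman and Vassilevska Williams [8] have refuted this assumption for polynomially bounded integers. As a result, (2) with such data can now be solved in $\tilde O(n+A^{2-\mu})$ time for some $\mu>0$; see [9]. The SETH bound of Abboud, Bringmann, Hermelin and Shabtay [10] remains valid. It excludes time $n^{O(1)}B^{1-\delta}$, but it does not exclude $\tilde O(n+B)$.

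In this paper, we close this gap under SETH.

- For every $\gamma\ge1$ and $\delta>0$, the optimal value of (2) cannot be computed in $O(n^{1+\gamma-\delta})$ time on instances with $B\le n^\gamma$ (Theorem 1). In particular, the result of [4] has no analogue for the knapsack problem.
- For every $0<\gamma\le1$ and $\delta>0$, no algorithm that constructs $F_n$ runs in $O(K^{1+\gamma-\delta})$ time on all instances with $B\le K^\gamma$. This holds even if $n=2$ and $F_2$ is a single linear piece (Theorem 2).

For the construction of $F_n$, which is what the GrA does, the two theorems cover every polynomial relation between $K$ and $B$.

The closest earlier result is the tight bound for the bicriteria path problem in [10], and we start from the same Direct-OR theorem for Subset Sum. In a graph, independent instances can be placed on parallel paths. In a knapsack, items of different instances can be mixed. Moreover, the Pareto points of all instances accumulate, so that $B$ becomes as large as the time bound one wants to prove. We therefore follow each instance by items that erase almost all of its Pareto points but keep its answer. The fact that later items can erase superpolynomially many Pareto points was shown by Nikoleit et al. [11]. Two extra solutions that dominate everything except a target point were used for shortest paths by Bökler et al. [12], and our guard items play this role.

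Section 2 fixes the notation. Section 3 builds the erasing block for one instance, and Section 4 joins the blocks and proves Theorem 1. Theorem 2 is proved in Section 5 and illustrated in Section 6.

## 2 Hardness assumption and extremal sets

SETH [13] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be solved in $O(2^{(1-\varepsilon)\nu})$ time. We use a RAM with words of logarithmic length, and $\tilde O$ hides polylogarithmic factors. All reductions are deterministic, so the results extend to randomized algorithms if SETH is assumed for them.

A Subset Sum instance asks whether some of the integers $c_1,\dots,c_s\ge0$ add up to a target $\theta$.

**Lemma 1** (Direct-OR theorem [10]) *Assume SETH. For all $\gamma,\varepsilon>0$ there is a constant $C$ such that the following problem cannot be solved in $O(N^{1+\gamma-\varepsilon})$ time. Given $N$ Subset Sum instances, each with at most $C\log N$ numbers and a target of order $O(N^\gamma)$, decide whether at least one of them has a solution.*

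A pair $(a,b)$ *dominates* a different pair $(a',b')$ if $a\le a'$ and $b\ge b'$. For problem (2), we count one piece of $F_j$ for each Pareto point of weight at most $A$. Joining collinear steps could only decrease $B$.

We describe an item $e$ by a *size* $\ell(e)\in\mathbb Z_{\ge1}$, a *score* $q(e)\in\mathbb Z$ and a *tag* $(a(e),b(e))\in\mathbb Z_{\ge0}^2$. A tag that is not specified is $(0,0)$. These quantities extend additively to sets. For a set $I$ of items, let $\|I\|=\sum_{e\in I}|q(e)|$. The scores of two subsets of $I$ differ by at most $\|I\|$.

A subset of $I$ is *extremal* if no subset of $I$ of the same size has a larger score. Let $\Gamma_I(x)$ be the set of non-dominated pairs among the tags of the extremal subsets of size $x$.

Once the whole set $I$ is constructed, we put $X=1+a(I)+b(I)$ and $Y=X(\|I\|+2)$, and we define the positive weights and profits

$$w(e)=Y\ell(e)-Xq(e)+a(e),\qquad p(e)=Y\ell(e)+Xq(e)+b(e). \tag{3}$$

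For all $Z,Z'\subseteq I$, we have

$$X|q(Z)-q(Z')|+|a(Z)-a(Z')|+|b(Z)-b(Z')|<Y-X. \tag{4}$$

**Lemma 2** *For every $I'\subseteq I$ and every $x$, exactly $|\Gamma_{I'}(x)|$ Pareto points of $I'$ come from subsets of size $x$.*

**Proof.** By (4), a subset of larger size has both larger weight and larger profit. So domination occurs only between subsets of equal size. Among these, a larger score gives a smaller weight and a larger profit, by the choice of $X$. For equal size and score, the pair $(w,p)$ is a fixed translate of the tag. □

We call $I$ *complete* if every integer in $[0,\ell(I)]$ is the size of a subset. Adding an item of size at most $\ell(I)+1$ preserves completeness. If a complete set is listed by non-decreasing size, then no item exceeds the total size of its predecessors by more than one. Hence every initial part of this list is complete.

The *reflection* of $I$ is obtained by negating all scores. A subset is extremal in $I$ if and only if its complement is extremal in the reflection.

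## 3 A block for one Subset Sum instance

Fix $s\ge1$, and let

$$R=s(s+1),\qquad J=R+s,\qquad P=2J+1.$$

The set $D$ of *data items* contains two items of size $R+i$ for each $i=1,\dots,s$. They all have the same score $\sigma P$, where $\sigma=1$ at first and $\sigma=-1$ after a reflection.

For a set $Z$, let $z_i\in\{0,1,2\}$ be the number of its data items of size $R+i$. We call $Z$

- *left-packed* if there is no $i<s$ with $z_i<2$ and $z_{i+1}>0$;
- *right-packed* if there is no $i<s$ with $z_i>0$ and $z_{i+1}<2$;
- *packed* if it is left-packed or right-packed.

For a left-packed set, the sequence $(z_i)$ consists of twos, then at most one entry $1$, then zeros. This leaves $3s+1$ possibilities for $Z\cap D$. Complementation interchanges left-packed and right-packed sets. So there are at most $6s+2$ possibilities for the data items of a packed set.

We force extremal sets to be packed by means of a *ladder* with parameters $U,H\ge1$. It consists of the items

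$$e(i,h)\ \text{ of size } U+i \text{ and score } h+2\sigma i,\qquad 0\le i\le J,\quad -H\le h\le H.$$

The items with the same $h$ form a *row*.

**Lemma 3** *Let $I$ contain $D$ and a ladder with the same sign $\sigma$, and let $Z$ be extremal in $I$. Then $Z$ is packed in each of the following cases:*

*(a) $Z$ contains an item of size $1$ with a negative score;*

*(b) $Z$ contains some, but not all, items of the ladder.*

**Proof.** We first show:

$(*)$ If some $Z'\subseteq I$ satisfies $Z'\cap D=Z\cap D$, $\ell(Z')=\ell(Z)\pm1$ and $q(Z')>q(Z)$, then $Z$ is packed.

Suppose that the sign is $+$ and $Z$ is not left-packed. In $Z'$, we can then replace a data item of some size $R+i+1$ by one of size $R+i$. The result has size $\ell(Z)$ and score $q(Z')$, which contradicts extremality. If the sign is $-$ and $Z$ is not right-packed, the opposite replacement gives the same contradiction. This proves $(*)$.

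Case (a) follows from $(*)$ by deleting the item.

In case (b), we may assume $\sigma=1$. Otherwise we reflect $I$ and complement $Z$, which turns the ladder into one with $\sigma=1$.

If $e(i,h)\in Z$ and $e(i+1,h)\notin Z$ for some $i<J$ and $h$, exchanging these items adds $1$ to the size and $2$ to the score, and $(*)$ applies. So assume that $Z$ meets each row $h$ in a set $\{e(i,h):i\ge i_h\}$ with $0\le i_h\le J+1$.

Suppose that $1\le i_h\le J$ for some $h$. We claim that $D\subseteq Z$, so that $Z$ is packed. If a data item of size $d$ is missing, let $i=\max\{i_h,d\}\le J$. Then $e(i,h)\in Z$, and $e(i-d,h)\notin Z$ because $0\le i-d<i_h$. Replace $e(i,h)$ by $e(i-d,h)$ and the missing data item. The size is unchanged and the score grows by $P-2d>0$, a contradiction.

In the remaining case, each row is contained in $Z$ or disjoint from $Z$, and both kinds occur. Choose a row $h$ of the first kind and a row $h'$ of the second kind with $|h-h'|=1$. Exchanging $e(0,h)$ for $e(1,h')$ adds $1$ to the size and at least $1$ to the score, so $(*)$ applies. □

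The next procedure makes all extremal sets above a prescribed size packed.

**Procedure Cut$(I,x,v)$**

1. The input is a complete set $I\supseteq D$ with data scores $\sigma P$, an integer $x$ with $1\le x\le\ell(I)$, and a tag $v$.
2. Add a *guard* $g$ with size $x$ and tag $v$. Its score is that of the extremal subsets of $I$ of size $x$. Let $I'=I\cup\{g\}$.
3. Let $\beta=\|I'\|+1$, $U=x+1$ and $H=\beta U+1$.
4. Add $U+J$ *unit items* of size $1$ and score $-\beta$.
5. Add a ladder with parameters $U,H$ and sign $\sigma$. RETURN the resulting set $I''$.

**Lemma 4** *The set $I''$ is complete. Its extremal subsets of size less than $x$ are those of $I$. Its extremal subsets of size $x$ are those of $I$ together with $\{g\}$. Its extremal subsets of size greater than $x$ are packed.*

**Proof.** The set $I'$ is complete because $x\le\ell(I)$. The unit items preserve completeness. So do the ladder items, whose sizes are at most $U+J$.

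Let $Z\subseteq I''$ have size $y\le x$. It contains no ladder item. If it contains a unit item from step 4, then $q(Z)\le q(Z\cap I')-\beta$, which is less than the score of every subset of $I'$. Since $I'$ has a subset of size $y$, such a set $Z$ is not extremal. If $g\in Z$, then $Z=\{g\}$. This proves the statements for the sizes up to $x$.

Now let $Z$ be extremal of size $y>x$. By Lemma 3, it suffices to exclude that $Z$ contains no unit item from step 4 and either all or none of the ladder.

If $Z$ contains the whole ladder, replace $e(0,-H)$ by $U$ unit items. The size is unchanged and the score grows by $H-\beta U=1$.

If $Z$ contains no ladder item, then $Z\subseteq I'$ and $0\le y-U\le\ell(I')$. Take $Z_0\subseteq I'$ of size $y-U$. The set $Z_0\cup\{e(0,H)\}$ has size $y$ and score at least $q(Z)-\|I'\|+H>q(Z)$.

Both cases contradict extremality. □

We apply the procedure twice, with a reflection in between.

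**Procedure Block**

1. The input is a Subset Sum instance $c_1,\dots,c_s,\theta$ with $1\le\theta\le S$, where $S=\sum c_i$.
2. Take $D$ with $\sigma=1$. For each $i$, give the tag $(c_i,c_i)$ to one of the two items of size $R+i$. Add $R$ items of size $1$ and score $-2sP$. Call this set $G_0$, and let $\tau_0=\sum_{i=1}^s(R+i)=sR+R/2$.
3. Let $G_1=\mathrm{Cut}(G_0,\tau_0,(S,\,S-\theta+1))$, with guard $g_1$.
4. Let $\bar G_1$ be the reflection of $G_1$, and let $\tau=\ell(G_1)-\tau_0$.
5. RETURN $G=\mathrm{Cut}(\bar G_1,\tau,(S+\theta+1,\,2S+1))$, with guard $g_2$.

The set $G_0$ is complete, as one sees by adding the data items in the order of their sizes to the $R$ items of size $1$. So both calls are valid. Put $T=\ell(G)$, $Q=\|G\|$ and $\kappa=24s+8$.

**Lemma 5** *The block $G$ has the following properties.*

*(a) It is complete. Its sizes and scores, as well as $\tau$, depend only on $s$. The numbers $|G|$, $T$, $Q$ and the number of operations needed to construct $G$ are polynomially bounded in $s$. Moreover, $a(G)\le5S$ and $b(G)\le5S$.*

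*(b) $|\Gamma_G(x)|\le\kappa$ for all $x$.*

*(c) The Subset Sum instance has a solution if and only if $G$ has an extremal subset $Z$ of size $\tau$ with $a(Z)\le S+\theta$ and $b(Z)\ge S+1$.*

**Proof.** The numbers $c_i$ and $\theta$ occur only in the tags. A call of Cut adds $1+U+J+(J+1)(2H+1)$ items, each of size at most $U+J$ and absolute score at most $H+2J$. Here $U\le\ell(I)+1$ and $H\le(2\|I\|+1)U+1$. The score of a guard can be found by dynamic programming over the sizes. Finally, $a(G)=3S+\theta+1$ and $b(G)=4S-\theta+2$. This gives (a).

By Lemma 4, the extremal subsets of $G$ of size greater than $\tau$ are packed. An extremal subset of size less than $\tau$ is extremal in $\bar G_1$. Its complement is then extremal in $G_1$ and has size greater than $\tau_0$. So the complement is packed, and hence so is the subset itself. A tag is determined by the data items and the two guards. Therefore $|\Gamma_G(x)|\le4(6s+2)=\kappa$ for $x\ne\tau$.

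It remains to consider the size $\tau$. A subset of $D$ with $m$ items has a size in $[mR,(m+1)R]$. So every subset of $D$ of size $\tau_0$ has $s$ items and score $sP$ in $G_0$. A subset of $G_0$ that contains an item of size $1$ has score at most $0$. Hence the extremal subsets of $G_0$ of size $\tau_0$ are exactly the subsets of $D$ of this size. They include all choices of one item from each pair. Thus their tags are exactly the pairs $(y,y)$, where $y$ is a subset sum of $c_1,\dots,c_s$.

By Lemma 4, the extremal subsets of $G$ of size $\tau$ are $G_1\setminus\{g_1\}$, the set $\{g_2\}$, and the complements in $G_1$ of the sets just described. The subset sums are symmetric under $y\mapsto S-y$, so the tags are

$$(S,S),\qquad(S+\theta+1,\,2S+1),\qquad(S+y,\ S+1+y-\theta)\ \text{ for all subset sums } y.$$

The inequalities in (c) hold only for a tag of the third kind with $y=\theta$. This proves (c). A tag of the third kind with $y<\theta$ is equal to or dominated by the first tag, and one with $y>\theta$ is dominated by the second. So $|\Gamma_G(\tau)|\le3$, which completes (b). □

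## 4 A lower bound for the knapsack problem

Consider $N$ Subset Sum instances with $s$ numbers each. Instance $r$ has the sum $S_r$ and a target $\theta_r$ with $1\le\theta_r\le S_r$. Let $G^1,\dots,G^N$ be their blocks, and let $\Lambda=2Q+1$.

We replace the score of each item $e\in G^r$ by $q(e)-r\Lambda\ell(e)$. This does not change the extremal subsets of a block or of a part of a block. Let $E$ be the union of the blocks. We list it block by block, and within each block by non-decreasing size.

**Lemma 6** *Let $E'$ be an initial part of this list that ends in the block $G^m$. Let $x=(r-1)T+y\le\ell(E')$, where $1\le r\le m$ and $0\le y\le T$. The extremal subsets of $E'$ of size $x$ are exactly the sets*

$$G^1\cup\dots\cup G^{r-1}\cup Z,$$

*where $Z$ is an extremal subset of $G^r\cap E'$ of size $y$.*

**Proof.** Suppose that a subset of $E'$ misses an item of $G^i$ and contains an item of $G^{i'}$, where $i<i'$. Both $G^i$ and $G^{i'}\cap E'$ are complete. So we can replace the part in $G^i$ by one whose size is larger by $1$, and the part in $G^{i'}$ by one whose size is smaller by $1$. The score grows by at least $(i'-i)\Lambda-2Q>0$.

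Hence the parts of an extremal subset of size $x$ have the sizes $T,\dots,T,y,0,\dots,0$. Among such subsets, the score is largest exactly when the part in $G^r$ is extremal. □

Let $\Phi(x)$ be the largest score of a subset of $E$ of size $x$, and let $\Delta(x)=\Phi(x)-\Phi(x-1)$. Let $\varphi(y)$ be the largest original score of a subset of size $y$ of one block. By Lemma 5(a), $\varphi$ is the same for all blocks. For $1\le y\le T$, Lemma 6 gives $\Delta((r-1)T+y)=\varphi(y)-\varphi(y-1)-r\Lambda$. Therefore

$$\Delta(x+T)=\Delta(x)-\Lambda,\qquad1\le x\le(N-1)T. \tag{5}$$

The answer to instance $r$ is now stored at the size $x_r=(r-1)T+\tau$. We move all answers to the common size $L=2NT+1$. Let $M=a(E)+b(E)$ and

$$\alpha_r=\sum_{i<r}a(G^i)+S_r+\theta_r,\qquad\alpha'_r=\sum_{i<r}b(G^i)+S_r+1.$$

Both numbers are at most $M$. We append the *selectors* $u_1,\dots,u_N$ to the list, where $u_r$ has

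$$\text{size } L-x_r,\qquad\text{score }-\Phi(x_r),\qquad\text{tag }(M-\alpha_r,\ M-\alpha'_r).$$

Every selector has size at least $NT+1$, and $\ell(E)=NT$. So a set of size at most $NT$ contains no selector, and a set with a size in $(NT,L]$ contains exactly one.

Let $I$ be the set of all items. We define the weights and profits by (3) and take the budget

$$A=YL+M.$$

Note that $M<X$. By (4) with $Z'=\emptyset$, a set of size greater than $L$ has weight greater than $YL+X>A$. A set of size less than $L$ has weight and profit less than $YL$.

**Lemma 7** *The optimal value of this knapsack instance is at least $A$ if and only if one of the $N$ Subset Sum instances has a solution.*

**Proof.** A feasible set with profit at least $A$ must have size $L$. It consists of a selector $u_r$ and a subset of $E$ of size $x_r$, so its score is at most $0$. A negative score would give a weight of at least $YL+X>A$. Hence the subset of $E$ is extremal.

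By Lemma 6, the only candidates are therefore the sets $\{u_r\}\cup G^1\cup\dots\cup G^{r-1}\cup Z$, where $Z$ is extremal in $G^r$ and has size $\tau$. Such a set has

$$\text{weight } A+a(Z)-(S_r+\theta_r)\qquad\text{and}\qquad\text{profit } A+b(Z)-(S_r+1).$$

The claim follows from Lemma 5(c). □

**Lemma 8** *The instance satisfies $B\le\kappa(L+N)+T(5\max_rS_r+1)$.*

**Proof.** Let $I'$ be a non-empty initial part of the list. By Lemma 2, it suffices to bound $\sum_{x=0}^L|\Gamma_{I'}(x)|$.

Suppose that $I'$ ends in the block $G^m$. By Lemmas 6 and 5(b), each size $x\le(m-1)T$ contributes at most $\kappa$. There are at most $T$ further sizes. For each of them, $\Gamma_{I'}(x)$ is a translate of a set of non-dominated tags of subsets of $G^m$. These tags have distinct first coordinates in $[0,5S_m]$. So the sum is at most $\kappa L+T(5S_m+1)$.

Now let $I'=E\cup\{u_1,\dots,u_m\}$. Lemmas 6 and 5(b) give $|\Gamma_E(x)|\le\kappa$ for all $x$, which settles the sizes $x\le NT$.

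Consider a size $x=L-d>NT$ with $d\ge1$. The selector $u_r$ occurs in a set of this size if and only if $x_r\ge d$. In this case, the best score obtainable with $u_r$ is

$$\Phi(x_r-d)-\Phi(x_r)=-\sum_{i=0}^{d-1}\Delta(x_r-i).$$

If $r<m$, then $u_{r+1}$ can be used too, and by (5) its best score is larger by $d\Lambda$. So every extremal subset of size $x$ consists of $u_m$ and an extremal subset of $E$ of size $x_m-d$. This size contributes at most $\kappa$.

Finally, each selector contributes at most $\kappa$ tags to $\Gamma_{I'}(L)$. The sum is at most $\kappa L+\kappa N$. □

**Theorem 1** *Assume SETH, and let $\gamma\ge1$ and $\delta>0$. No algorithm computes in $O(n^{1+\gamma-\delta})$ time the optimal value of all 0-1 knapsack instances that have $n$ items, satisfy $B\le n^\gamma$ and contain only integers not exceeding $n^{\gamma+7}$.*

**Proof.** Suppose that such an algorithm exists. We may assume $\delta<1$. Take $N$ instances as in Lemma 1 with $\varepsilon=\delta/2$.

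If a target is $0$, the answer is yes. Otherwise, delete all numbers that exceed their target. Replace each instance with $S_r<\theta_r$ by the unsolvable instance $c_1=2$, $\theta=1$. Then add zeros until all instances have the same number $s=O(\log N)$ of integers. Now $1\le\theta_r\le S_r=\tilde O(N^\gamma)$.

By Lemma 5(a), the knapsack instance above has $\tilde O(N)$ items. It can be constructed in $\tilde O(N)$ time, since $\Phi(x_r)$, $\alpha_r$ and $\alpha'_r$ are obtained from prefix sums over the blocks. Lemma 8 and $\gamma\ge1$ give $B=\tilde O(N^\gamma)$. Furthermore,

$$M=\tilde O(N^{\gamma+1}),\quad X=\tilde O(N^{\gamma+2}),\quad\|I\|=\tilde O(N^3),\quad A=\tilde O(N^{\gamma+6}).$$

All item weights and profits are less than $A$, because all item sizes are less than $L$.

Append items of weight $A$ and profit $1$ until there are $n=N\lceil\log N\rceil^{C'}$ items, for a sufficiently large constant $C'$. Such an item fits only alone, and it is dominated by each original item. So neither $B$ nor the optimal value changes. For large $N$, we now have $B\le n^\gamma$ and $A\le n^{\gamma+7}$.

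By Lemma 7, the assumed algorithm solves the problem of Lemma 1 in $\tilde O(N^{1+\gamma-\delta})=O(N^{1+\gamma-\varepsilon})$ time, a contradiction. □

The Nemhauser–Ullmann algorithm solves these instances in $O(n^{1+\gamma})$ time, so the exponent is exact.

**Corollary 1** *Assume SETH, and let $0<\delta<1$ and $C\ge1$. The 0-1 knapsack problem with polynomially bounded integers can be solved neither in $\tilde O(n^{1-\delta}B+n^C)$ time nor in $\tilde O((n+B)^{2-\delta})$ time.*

**Proof.** Apply Theorem 1 with $\delta/2$ in place of $\delta$, and with $\gamma=C$ and $\gamma=1$, respectively. □

## 5 A lower bound for two projects

We turn to the case where $B$ is smaller than $K$. Here the difficulty already lies in one stage of the GrA, because many collinear fragments can join into a single piece. The reduction combines the splitting of variables due to Williams [14] with the standard device of offsets that cancel in a sum. A related covering problem for intervals was shown to be 3SUM-hard in [15]. For integer data, this no longer gives a quadratic bound [8].

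Take a $k$-SAT formula with $\nu$ variables and $d\ge1$ distinct clauses. Split the variables into two groups with $m_1$ and $m_2$ assignments, numbered $i=0,\dots,m_1-1$ and $j=0,\dots,m_2-1$. An assignment of a group *misses* a clause if it makes none of its literals true. In this section, let

$$M=m_1m_2=2^\nu,\qquad W=(d+1)M,\qquad A=4W+M-1.$$

With $c$ running over $1,\dots,d$, define

$$C_1=\{W+cM+i:\ i\text{ misses clause }c\},\qquad C_2=\{3W-cM+m_1j:\ j\text{ misses clause }c\}.$$

Let $V_0$ be any set of integers with $\{0,W\}\subseteq V_0\subseteq[0,W]$. All intervals below are sets of integers. Put

$$V_1=[0,W)\cup C_1\cup[2W,3W),\qquad V_2=V_0\cup C_2,$$

$$f_h(x)=\max\{y\in V_h:y\le x\},\qquad h=1,2.$$

These functions are non-decreasing, with slopes $0$ and $1$. Each maximal run of consecutive integers in $V_h$ gives at most two pieces of $f_h$.

**Lemma 9** *The formula is unsatisfiable if and only if $F_2(t)=t$ for all $t\in[0,A]$.*

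**Proof.** The value $F_2(t)$ is the largest element of $V_1+V_2$ that does not exceed $t$. So the condition means $[0,A]\subseteq V_1+V_2$.

Since $C_1\subseteq[W,2W)$, we have $V_1+V_0=[0,4W)$. Next, $C_2\subseteq[2W+M,3W)$. Hence the elements of $[0,W)+C_2$ are less than $4W$, and those of $[2W,3W)+C_2$ exceed $A$. So the interval $[4W,A]$ can be covered only by $C_1+C_2$.

An element of $C_1+C_2$ has the form $4W+(c-c')M+i+m_1j$, where $0\le i+m_1j<M$. It lies in $[4W,A]$ exactly when $c=c'$. The map $(i,j)\mapsto4W+i+m_1j$ is a bijection from the full assignments to $[4W,A]$. Thus a point of this interval is covered if and only if both halves of its assignment miss a common clause, that is, if and only if the assignment falsifies the formula. □

**Theorem 2** *Assume SETH, and let $0<\gamma\le1$ and $\delta>0$. Consider the instances with two projects, slopes $0$ and $1$, and integers not exceeding $K^{1+\gamma}$. No algorithm that constructs $F_2$ for all these instances runs in $O(K^{1+\gamma-\delta})$ time on all those among them for which $B\le K^\gamma$ and $F_2$ is a single linear piece.*

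**Proof.** Suppose that such an algorithm exists. We may assume $\delta\le\gamma$. Fix $k$, so that $d$ is polynomial in $\nu$. Put $\lfloor\gamma\nu/(1+\gamma)\rfloor$ variables into the first group. Then $m_1\le m_2^\gamma$ and $m_2\le2\cdot2^{\nu/(1+\gamma)}$. Let

$$m=\lceil(6d)^{1/\gamma}\rceil m_2,\qquad V_0=\{0,2,4,\dots,2m\}\cup\{W\}.$$

For large $\nu$, we have $2m<W$, since $m_1$ grows exponentially. The function $F_1=f_1$ has

$$k_1\le2(dm_1+2)\le6dm_1\le m^\gamma$$

pieces. The function $f_2$ has $O(m)$ pieces. It has at least $m$ pieces, because no three consecutive points of its graph over $[0,2m]$ are collinear. So $m\le K=O(m)$, and $A\le10dm_1m_2\le K^{1+\gamma}$. The instance can be constructed in $\nu^{O(1)}m_2$ time.

If the formula is unsatisfiable, then $F_2$ is a single piece by Lemma 9, and $B\le k_1\le K^\gamma$. We run the algorithm for the number of steps allowed in this case. If it has not stopped, the formula is satisfiable. Otherwise we check whether its output is the identity function and apply Lemma 9.

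The total time is

$$\nu^{O(1)}m_2^{1+\gamma-\delta}\le\nu^{O(1)}\,2^{(1-\delta/(1+\gamma))\nu}.$$

The saving in the exponent does not depend on $k$, which contradicts SETH. □

## 6 Example

The blocks of Section 3 are too large to display, so we illustrate the second reduction. Take the three clauses $(y)$, $(z)$ and $(\neg y\vee\neg z)$, with the groups $\{y\}$ and $\{z\}$. Then $m_1=m_2=2$, $M=4$, $W=16$ and $A=67$. Let $V_0=\{0,16\}$.

Table 1: The sets $C_1$ and $C_2$

| Clause | Elements of $C_1$ | Elements of $C_2$ | Sums in $[64,67]$ |
|---|---|---|---|
| $y$ | 20 | 44, 46 | 64, 66 |
| $z$ | 24, 25 | 40 | 64, 65 |
| $\neg y\vee\neg z$ | 29 | 38 | 67 |

The set $V_1+V_0$ is $[0,63]$, and the last column covers $[64,67]$. So $F_2(t)=t$ throughout, as the formula is unsatisfiable. If the elements in the last row are deleted, then $F_2(67)=66$. The uncovered point $67=64+1+2\cdot1$ encodes $y=z=1$, which satisfies the two remaining clauses.

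## 7 Concluding Remarks

Under SETH, the time $O(KB)$ for constructing the last Bellman function admits no polynomial improvement, whatever the polynomial relation between $K$ and $B$. When $B\ge K$, this holds already for the optimal value of a 0-1 knapsack instance. So fast $(\min,+)$-convolution, which accelerates dynamic programming over all budgets, cannot give a similar gain in terms of the number of break points.

Our results do not show that the other bound $O(KA)$ in [1] is tight, since $A$ is polynomially larger than $B$ in our instances. Nor do they concern the approximation scheme of [1]. It remains open whether the single value $F_n(A)$ can be found polynomially faster than in $O(KB)$ time when $B$ is much smaller than $K$.
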